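# Critical tolerances for the linear systems in the range-relaxed iterated Tikhonov method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case error of the range-relaxed nonstationary iterated Tikhonov method when each linear system is solved only up to a defect of $\sigma$ times the step length. The tolerance $\sigma$ is constant during a run and may depend on the noise level $\delta$. For every bounded operator $A$ with non-closed range between Hilbert spaces, we prove that the iteration is a regularization method if and only if $\sigma(\delta)^2N(\delta)$ stays bounded. Here $N(\delta)$ counts the dyadic intervals above $\delta$ that carry spectrum of $(A^*A)^{1/2}$. The condition remains necessary when all residual norms are prescribed exactly, provided they drop by a bounded factor per step. Hölder source conditions raise the critical tolerance only by a factor of order $\sqrt{\ln N(\delta)}$. Beyond that, the worst-case error tends to infinity unless the initial guess is already a solution. We evaluate the thresholds for Gaussian deblurring and for the inverse potential problem on a disc.

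## 1 Introduction

In this article we determine how accurately one has to solve the linear systems in the *range-relaxed nonstationary iterated Tikhonov* (rrNIT) method of Boiger, Leitão and Svaiter [2]. Each step of that method projects the current iterate onto a level set of the residual. Earlier *a posteriori* methods [3, 8] fix the level. It is shown in [2] that the level may be taken anywhere in an interval, and that the error still decreases monotonically.

This relaxes one of the two conditions that define a projection. The other condition says that the step is normal to the level set. It amounts to a linear system, which the analysis in [2] assumes to be solved exactly. We ask how far this second condition can be relaxed as well.

Our main contribution is a lower bound for the worst-case error. It holds for every ill-posed operator and every attainable right-hand side not already matched by the initial guess. We complement it with upper bounds that give the same critical tolerances up to constant factors.

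The *inverse problem* under consideration is
$$
Ax=y,\qquad \|y^\delta-y\|\le\delta ,
$$
where $A:X\to Y$ acts between real Hilbert spaces and only $y^\delta$ and $\delta>0$ are known. An iterated Tikhonov step with multiplier $\lambda_k>0$ reads
$$
x_k=x_{k-1}-s_k,\qquad (I+\lambda_kA^*A)\,s_k=\lambda_kA^*(Ax_{k-1}-y^\delta). \tag{1.1}
$$
We accept any $s_k$ whose defect in this system has norm at most $\sigma\|s_k\|$. The range condition and the discrepancy principle of [2] are kept. Let $E(\sigma,\delta)$ be the worst possible distance from the final iterate to $x^\dagger$, the solution nearest to $x_0$.

The operator enters through the number $N(\delta)$ of dyadic intervals above $\delta$ that carry spectrum of $(A^*A)^{1/2}$. Multiplicities play no role. For $x_0\ne x^\dagger$ and small $\sigma,\delta$ we prove
$$
c\,\sigma\,e^{c\sigma^2N(\delta)}\ \le\ E(\sigma,\delta)\ \le\ C\big(\sigma+\delta^{\frac{2\nu}{2\nu+1}}\big)\,e^{C\sigma^2N(\delta)},
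$$
with $c,C>0$ independent of $\sigma$ and $\delta$. The lower bound needs no smoothness. The upper bound assumes the source condition
$$
x_0-x^\dagger\in\operatorname{Range}\big((A^*A)^\nu\big),\qquad 0<\nu\le\tfrac12 . \tag{1.2}
$$
Together with refinements for general solutions, these estimates give three thresholds.

| Worst-case requirement as $\delta\to0$ | Order of the critical tolerance |
|---|---|
| convergence for every solution | $N(\delta)^{-1/2}$ |
| convergence for a given $x^\dagger\neq x_0$ satisfying (1.2) | $\big(\ln N(\delta)/N(\delta)\big)^{1/2}$ |
| error $O(\delta^{2\nu/(2\nu+1)})$ for such an $x^\dagger$ | $\delta^{2\nu/(2\nu+1)}$ |

The closest earlier results are the following.

- Iteration (1.1) is the proximal point method for a least-squares functional. Our acceptance test is the relative error criterion of Rockafellar [12], who used it with summable tolerances.

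- Han and He [7] showed that square-summable tolerances suffice for proximal iterations. The underlying estimate is item 2 of Lemma 2.1 below. Since rrNIT stops after $O(|\ln\delta|)$ steps [2, Cor. 3.2], it gives bounded iterates for $\sigma=O(|\ln\delta|^{-1/2})$. By itself it gives neither convergence as $\delta\to0$ nor the dependence on the spectrum.

- Solodov and Svaiter [13] showed that a constant tolerance can cause divergence, and repaired this with an additional projection. Gárciga Otero, Iusem and Svaiter [5] gave a divergent example for convex minimization in infinite dimensions. These examples use specially constructed problems. In our lower bound the operator, the solution and the residual norms are all given in advance.

- Gupta, Balakrishnan and Ramdas [6] proved that gradient flow on a quadratic in dimension $d$ with condition number $\kappa$ has worst-case relative path length of order $\min\{\sqrt d,\sqrt{\log\kappa}\}$. The idea that separate spectral scales contribute separately to the path length also underlies Section 4.

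- Convergence rates with exact solves are established in [9]. Particular inexact variants, based on Krylov projection or low precision, are studied in [1, 4].

We know of no earlier necessary and sufficient condition relating the tolerance to the noise level.

Section 2 defines the inexact method and collects one-step estimates. Section 3 contains the convergence analysis. Section 4 proves the lower bound and derives the thresholds. Section 5 evaluates them for continuous models of the two applications considered in [2], and Section 6 concludes.

## 2 The range-relaxed method with inexact projections

We fix $x_0\in X$, $p\in(0,1)$ and $\tau>1$, and make two standing assumptions.

**(A1)** $y\in\operatorname{Range}(A)$. The solution nearest to $x_0$ is denoted by $x^\dagger$, so that $x_0-x^\dagger\perp\operatorname{Ker}(A)$.

**(A2)** $A$ is linear and bounded, and its range is not closed.

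### 2.1 Runs and their worst-case error

Given iterates $x_k$ and multipliers $\lambda_k>0$, put
$$
e_k=x_k-x^\dagger,\qquad r_k=\|Ax_k-y^\delta\|,\qquad g_k=A^*(Ax_k-y^\delta),
$$
$$
s_k=x_{k-1}-x_k,\qquad \xi_k=\lambda_kg_k-s_k .
$$
Since $\xi_k=\lambda_kg_{k-1}-(I+\lambda_kA^*A)s_k$, the vector $\xi_k$ is the defect in (1.1).

For $\sigma\in(0,1)$, a **$\sigma$-run** is a sequence $x_0,\dots,x_{k^*}$, with multipliers $\lambda_k>0$, such that
$$
\|\xi_k\|\le\sigma\|s_k\|,\qquad \delta\le r_k\le p\,r_{k-1}+(1-p)\delta\qquad(1\le k\le k^*), \tag{2.1}
$$
where $k^*\ge0$ is the first index with $r_{k^*}\le\tau\delta$. The case $\xi_k=0$ is Algorithm 2 of [2]. Since $r_{k-1}>\tau\delta$ for $1\le k\le k^*$, we have
$$
r_k-\delta\le p\,(r_{k-1}-\delta),\qquad r_k\le\bar p\,r_{k-1},\qquad \bar p:=p+\frac{1-p}{\tau}<1 . \tag{2.2}
$$
We define $E(\sigma,\delta)$ as the supremum of $\|e_{k^*}\|$ over all data with $\|y^\delta-y\|\le\delta$ and all $\sigma$-runs.

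Our lower bound does not use the freedom of choosing $r_k$ in a range. Fix $q\in(0,p]$ and any function $\Phi$ with
$$
\max\{\delta,\,qr\}\le\Phi(r,\delta)\le pr+(1-p)\delta\qquad\text{for } r>\tau\delta . \tag{2.3}
$$
Examples are the upper end of the range in (2.1), and the rule $\Phi(r,\delta)=qr$ of [8] when $q\tau>1$. Let $E_\Phi(\sigma,\delta)$ be the same supremum, restricted to runs with $r_k=\Phi(r_{k-1},\delta)$ for all $k$. Then $E_\Phi\le E$. We shall bound $E$ from above and $E_\Phi$ from below.

### 2.2 Occupied octaves and one-step estimates

An *octave* is an interval $(\beta/2,\beta]$ with $\beta\in2^{\mathbb Z}$. It is *occupied* if the corresponding spectral projector of $(A^*A)^{1/2}$ is nonzero. By (A2) there are infinitely many occupied octaves. Let $\beta_1>\beta_2>\cdots$ be their right endpoints and $P_1,P_2,\dots$ their projectors. Then $\beta_1\ge\|A\|$, the sum $\sum_nP_n$ projects onto $\operatorname{Ker}(A)^\perp$, and
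$$
\beta_{n+1}\le\beta_n/2,\qquad \|AP_n\|\le\beta_n,\qquad \|P_nx\|\le 2\|Ax\|/\beta_n . \tag{2.4}
$$
We set
$$
N(\delta):=\#\{n:\ \beta_n\ge\delta\}.
$$
As $\delta\to0$ we have $N(\delta)\to\infty$ and $N(\delta)=O(|\ln\delta|)$. Counting powers of two also gives
$$
N(\delta e^{-t})\le N(\delta)+2t+1\qquad(t\ge0). \tag{2.5}
$$

The next lemma is the inexact counterpart of the gain estimate in [2, Prop. 3.3].

**Lemma 2.1.** *In every $\sigma$-run, the following hold for $1\le k\le k^*$.*

1. $\|e_k\|^2\le\langle e_k,e_{k-1}+\xi_k\rangle$. *In particular,* $\|e_k\|\le\|e_{k-1}\|+\|\xi_k\|$.
2. $(1-\sigma^2)\|e_k\|^2\le\|e_{k-1}\|^2$.
3. *If $\sigma\le\frac12$ and $\|e_k\|>\|e_{k-1}\|$, then* $r_k(r_k-\delta)\le2\sigma\|g_k\|\,\|e_k\|$.

*Proof.* By the definitions and the Cauchy–Schwarz inequality,
$$
e_{k-1}+\xi_k=e_k+\lambda_kg_k,\qquad 
\langle g_k,e_k\rangle=\langle Ax_k-y^\delta,Ax_k-y\rangle\ge r_k(r_k-\delta)\ge0 . \tag{2.6}
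$$
This gives item 1. Expanding $\|e_k+s_k\|^2$, we obtain
$$
\|e_{k-1}\|^2\ge\|e_k\|^2+2\lambda_kr_k(r_k-\delta)-2\sigma\|s_k\|\,\|e_k\|+\|s_k\|^2 .
$$
The last two terms sum to at least $-\sigma^2\|e_k\|^2$, which proves item 2. If $\|e_k\|>\|e_{k-1}\|$, the same inequality gives $\lambda_kr_k(r_k-\delta)\le\sigma\|s_k\|\,\|e_k\|$. Item 3 follows because $(1-\sigma)\|s_k\|\le\lambda_k\|g_k\|$. ∎

## 3 Convergence analysis

By item 2, the error grows by at most a factor $1+O(\sigma^2)$ per step. We first show that it grows by at most such a factor per occupied octave, however many steps are spent in gaps of the spectrum. Put
$$
C_1:=1+\frac{64\,\tau}{(\tau-1)(1-p)} .
$$

**Proposition 3.1.** *Suppose $4C_1\sigma^2\le1$ and $8\sigma\|e_0\|\le\tau-1$. Then every $\sigma$-run satisfies*
$$
\|e_k\|\le G\,\|e_i\|\quad(0\le i\le k\le k^*),\qquad G:=3\exp\big(2C_1\sigma^2N(\delta)\big).
$$

*Proof.* We may assume $i<k^*$. Then $r_0,r_i>\delta$, so $e_0,e_i\ne0$. Note also that $\sigma\le1/5$. Define
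$$
R_k=\max_{i\le l\le k}\|e_l\|,\qquad \zeta_k=\frac{r_k-\delta}{8\sigma R_k}\quad(k\ge i),\qquad \gamma_k=\ln\frac{R_k}{R_{k-1}}\quad(k>i).
$$
For $k>i$ we have $\zeta_k\le p\,\zeta_{k-1}$ by (2.2), and $\gamma_k\le\sigma^2$ by item 2 of Lemma 2.1.

Call $k$ a *record* if $i<k<k^*$ and $\gamma_k>0$. At a record, $\zeta_k>0$ and $\|e_k\|=R_k>\|e_{k-1}\|$. Item 3 of Lemma 2.1 then gives $\|g_k\|\ge4\zeta_kr_k$. In particular $\beta_1\ge\|A\|\ge\zeta_k$, and we can define
$$
b_k=\min\{\beta_n:\beta_n\ge\zeta_k\},\qquad P=\sum_{\beta_n\ge\zeta_k}P_n .
$$
Since $\|A(I-P)\|\le\zeta_k$, we have $\|(I-P)g_k\|\le\zeta_kr_k\le\|g_k\|/4$. Hence
$$
\|(I-P)s_k\|\le\tfrac14\lambda_k\|g_k\|+\|\xi_k\|\le\Big(\frac{1+\sigma}{4}+\sigma\Big)\|s_k\|\le\tfrac12\|s_k\| .
$$
Therefore
$$
\|s_k\|\le2\|Ps_k\|\le\frac{4\|As_k\|}{b_k}\le\frac{8r_{k-1}}{b_k}.
$$
Using item 1 of Lemma 2.1 and $r_{k-1}\le\frac{\tau}{\tau-1}(r_{k-1}-\delta)$, we get
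$$
\gamma_k\le\frac{\sigma\|s_k\|}{R_{k-1}}\le\frac{64\,\tau}{\tau-1}\,\sigma^2\,\frac{\zeta_{k-1}}{b_k}. \tag{3.1}
$$

Group the records according to the value of $b_k$. If $k'$ is the first member of a group and $k>k'$ is another member, then
$$
\zeta_{k-1}\le p^{k-1-k'}\zeta_{k'}\le p^{k-1-k'}b_k .
$$
We use $\gamma_{k'}\le\sigma^2$ for the first member and (3.1) for the others. The sum of $\gamma_k$ over a group is thus at most $C_1\sigma^2$.

It remains to count the groups. Let $\Lambda=\ln\big(\max_{0\le l\le k^*}\|e_l\|/\|e_0\|\big)$. At a record,
$$
b_k\ge\zeta_k\ge\frac{(\tau-1)\delta}{8\sigma\|e_0\|e^{\Lambda}}\ge\delta e^{-\Lambda}.
$$
By (2.5) there are at most $N(\delta)+2\Lambda+1$ groups. Adding $\gamma_{k^*}\le\sigma^2$, we obtain
$$
\ln\frac{R_{k^*}}{\|e_i\|}\le C_1\sigma^2\big(N(\delta)+2\Lambda+2\big). \tag{3.2}
$$
For $i=0$ the left side equals $\Lambda$, so $C_1\sigma^2\le\frac14$ yields $2\Lambda\le N(\delta)+2$. For every $i$, the right side of (3.2) is therefore at most $2C_1\sigma^2N(\delta)+1$. ∎

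It now suffices to find one iterate with a small error. For this we use approximate source conditions, in the spirit of [10]. Define
$$
\psi(t):=\inf_{w\in Y}\Big(\|e_0-A^*w\|+\sqrt{t\|w\|}\Big),\qquad t>0 .
$$
This function is nondecreasing. It tends to $0$ as $t\to0$, because $e_0$ lies in the closure of $\operatorname{Range}(A^*)$.

Suppose $e_0=(A^*A)^\nu f$ with $\|f\|=\rho>0$ and $0<\nu\le\frac12$. Cutting the spectrum of $(A^*A)^{1/2}$ at $\beta$ gives a $w$ with $\|e_0-A^*w\|\le\rho\beta^{2\nu}$ and $\|w\|\le\rho\beta^{2\nu-1}$. The choice $\rho\beta^{2\nu+1}=t$ yields
$$
\psi(t)\le2\rho^{1-\alpha}t^{\alpha},\qquad \alpha:=\frac{2\nu}{2\nu+1}. \tag{3.3}
$$

**Lemma 3.2.** *There is a constant $C_2$, depending only on $p$ and $\tau$, such that every $\sigma$-run satisfies*
$$
\|e_k\|\le C_2\Big(\psi(r_k)+\sum_{l=1}^k\|\xi_l\|\Big),\qquad 1\le k\le k^* .
$$

*Proof.* Fix $k$ and $w\in Y$. Put $h=y^\delta-y$ and $d=\|e_0-A^*w\|+\sum_{l\le k}\|\xi_l\|$. The operators $J_l=(I+\lambda_lA^*A)^{-1}$ and $\tilde J_l=(I+\lambda_lAA^*)^{-1}$ have norm at most $1$, and
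$$
J_lA^*=A^*\tilde J_l,\qquad \|AJ_l\|\le\frac1{2\sqrt{\lambda_l}},\qquad \|AA^*\tilde J_l\|\le\frac1{\lambda_l}.
$$
By (2.6), $e_l=J_l(e_{l-1}+\xi_l+\lambda_lA^*h)$. Hence $e_l=u_l+A^*w_l+\omega_l$, where $u_0=e_0-A^*w$, $w_0=w$, $\omega_0=0$ and
$$
u_l=J_l(u_{l-1}+\xi_l),\qquad w_l=\tilde J_lw_{l-1},\qquad \omega_l=J_l(\omega_{l-1}+\lambda_lA^*h).
$$
For $1\le l\le k$ we have $\|u_{l-1}+\xi_l\|\le d$ and $\|w_l\|\le\|w\|$. Moreover, $A\omega_l-h=\tilde J_l(A\omega_{l-1}-h)$, so $\|A\omega_l-h\|\le\delta$. Since $r_l=\|Ae_l-h\|$, it follows that
$$
r_l-\delta\le\frac{d}{2\sqrt{\lambda_l}}+\frac{\|w\|}{\lambda_l}.
$$
One of the two terms on the right is at least $(r_l-\delta)/2$. Thus, for $l<k$,
$$
\sqrt{\lambda_l}\le\frac{d}{r_l-\delta}+\sqrt{\frac{2\|w\|}{r_l-\delta}} .
$$
For these $l$, (2.2) gives $r_l-\delta\ge p^{-(k-1-l)}(\tau-1)\delta$. Summing two geometric series,
$$
\|\omega_{k-1}\|\le\frac\delta2\sum_{l<k}\sqrt{\lambda_l}\le\frac{d}{2(\tau-1)(1-p)}+\frac{\sqrt{\delta\|w\|}}{\sqrt{2(\tau-1)}\,(1-\sqrt p)} .
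$$
Finally, item 1 of Lemma 2.1 and $\|Ae_k\|\le r_k+\delta\le2r_k$ give
$$
\|e_k\|^2\le\|e_k\|\big(d+\|\omega_{k-1}\|\big)+2r_k\|w\| .
$$
Hence $\|e_k\|\le d+\|\omega_{k-1}\|+\sqrt{2r_k\|w\|}$. We conclude by using $\delta\le r_k$ and taking the infimum over $w$. ∎

**Theorem 3.3.**

1. *If $\sigma(\delta)^2N(\delta)=O(1)$ as $\delta\to0$, then $E(\sigma(\delta),\delta)\to0$.*
2. *If (1.2) holds, there are $C,\sigma_0,\delta_0>0$ such that*
$$
E(\sigma,\delta)\le C\,(\sigma+\delta^\alpha)\exp\big(2C_1\sigma^2N(\delta)\big)\qquad(\sigma\le\sigma_0,\ \delta\le\delta_0).
$$

*Proof.* If $e_0=0$, then $k^*=0$ and $E=0$. Let $e_0\ne0$. For small $\delta$ we have $k^*\ge1$ and $r_0\le\bar r:=\|Ae_0\|+1$. For an integer $j\ge1$ put $i=\min\{j,k^*\}$. By (2.2), $r_i\le\max\{\bar p^{\,j}\bar r,\tau\delta\}$. For small $\sigma$, Proposition 3.1 and Lemma 3.2 give
$$
\|e_{k^*}\|\le G\,C_2\Big(\psi\big(\max\{\bar p^{\,j}\bar r,\tau\delta\}\big)+\sum_{l=1}^i\|\xi_l\|\Big). \tag{3.4}
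$$

In item 1, $\sigma(\delta)\to0$ because $N(\delta)\to\infty$, and $G$ is bounded by some $G_0$. For fixed $j$, the sum in (3.4) is at most $2j\sigma G_0\|e_0\|$, which tends to $0$. Thus
$$
\limsup_{\delta\to0}E(\sigma(\delta),\delta)\le G_0C_2\,\psi(\bar p^{\,j}\bar r),
$$
and we let $j\to\infty$.

In item 2 we take $j=\lfloor1/(4C_2\sigma)\rfloor$ and put $S=\sum_{l=1}^i\|e_l\|$. Then $\sum_{l\le i}\|\xi_l\|\le\sigma(\|e_0\|+2S)$. Summing the estimate of Lemma 3.2 over $k=1,\dots,i$ gives
$$
S\le C_2\sum_{l\ge1}\psi(\bar p^{\,l}\bar r)+\tfrac14\big(\|e_0\|+2S\big).
$$
The series converges by (3.3). So $S$ is bounded independently of $\sigma$, $\delta$ and the run, and the sum in (3.4) is $O(\sigma)$. The other term in the bracket is $O(\bar p^{\,j\alpha}+\delta^\alpha)=O(\sigma+\delta^\alpha)$, again by (3.3). ∎

## 4 Lower bounds and critical tolerances

The construction rests on a feedback between path length and defects. An error of norm $a$, spread evenly over $M$ occupied octaves, is removed along a path of length at least of order $a\sqrt M$. The defects allowed along this path can add up to order $\sigma a\sqrt M$, and we place them in the next $M$ occupied octaves. If $M$ is a large multiple of $\sigma^{-2}$, the error doubles. There is room for a number of doublings proportional to $\sigma^2N(\delta)$.

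### 4.1 Perturbed projections

We use the admissible data $y^\delta=y$ and write $\Omega_\mu=\{x:\|Ax-y\|\le\mu\}$. As long as $r_{k-1}>\tau\delta$, set
$$
\mu_k=\Phi(r_{k-1},\delta),\qquad D_k=\operatorname{dist}(x_{k-1},\Omega_{\mu_k})>0,\qquad x_k=\mathbf P_{\Omega_{\mu_k}}(x_{k-1}+\xi_k). \tag{4.1}
$$
Here $\mathbf P$ is the metric projection, and $\xi_k$ is any vector with $\|\xi_k\|\le\sigma D_k$. Put $B:=6/\sqrt{q(1-\bar p)}$.

**Lemma 4.1.** *The sequence (4.1) is a $\sigma$-run with defects $\xi_k$ and residuals $r_k=\mu_k$. For $1\le k\le k^*$,*
$$
\sum_{l=1}^k\lambda_lr_l\le\frac{\big(\|e_0\|+\sum_{l\le k}\|\xi_l\|\big)^2}{4(1-\bar p)\,r_k}. \tag{4.2}
$$
*If $1\le k<k^*$ and $P_n\xi_k=0$ for all $n$ in a set $W$, then*
$$
\sum_{n\in W}\|P_ns_k\|\le B\,(D_k+D_{k+1}). \tag{4.3}
$$

*Proof.* Since $\sigma<1$, the point $x_{k-1}+\xi_k$ lies outside $\Omega_{\mu_k}$, while $x^\dagger$ satisfies the constraint strictly. The Lagrange multiplier rule (cf. [2, Lemma 2.2]) gives $r_k=\mu_k$ and
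$$
x_{k-1}+\xi_k-x_k=\lambda_kg_k\quad\text{for some }\lambda_k>0 .
$$
So $\xi_k$ is the defect. As $\|s_k\|\ge D_k$, conditions (2.1) hold.

Because $y^\delta=y$, we have $\langle g_l,e_l\rangle=r_l^2$. By (2.6) and item 1 of Lemma 2.1,
$$
4\lambda_lr_l^2\le\|e_l+\lambda_lg_l\|^2=\|e_{l-1}+\xi_l\|^2\le\Big(\|e_0\|+\sum_{i\le l}\|\xi_i\|\Big)^2 .
$$
Divide by $4r_l$, use $1/r_l\le\bar p^{\,k-l}/r_k$, and sum over $l$. This proves (4.2).

For $n\in W$ we have $P_ns_k=\lambda_kP_ng_k$. Also $\|As_k\|\le2r_{k-1}\le2r_k/q$ by (2.3). Hence (2.4) gives
$$
\|P_ns_k\|\le\min\Big\{\lambda_kr_k\beta_n,\ \frac{4r_k}{q\beta_n}\Big\}.
$$
For $a,b>0$, splitting at $\beta=\sqrt{b/a}$ shows that $\sum_{\beta\in2^{\mathbb Z}}\min\{a\beta,b/\beta\}\le4\sqrt{ab}$. Thus
$$
\sum_{n\in W}\|P_ns_k\|\le8\sqrt{\lambda_kr_k^2/q}. \tag{4.4}
$$
Every $x\in\Omega_{\mu_{k+1}}$ satisfies $\langle g_k,x_k-x\rangle\ge r_k^2-r_k\mu_{k+1}\ge(1-\bar p)r_k^2$. Therefore $(1-\bar p)r_k^2\le\|g_k\|D_{k+1}$. Moreover,
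$$
\lambda_k\|g_k\|=\operatorname{dist}(x_{k-1}+\xi_k,\Omega_{\mu_k})\le2D_k .
$$
Consequently $(1-\bar p)\lambda_kr_k^2\le2D_kD_{k+1}\le\frac12(D_k+D_{k+1})^2$. Inserting this in (4.4) proves (4.3). ∎

### 4.2 The lower bound

**Theorem 4.2.** *Let $\Phi$ satisfy (2.3). There is $c>0$, depending only on $p,q,\tau$, with the following property. For every $y\in\operatorname{Range}(A)$ with $y\ne Ax_0$ there is $\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $\sigma\in(0,1)$,*
$$
E_\Phi(\sigma,\delta)\ \ge\ c\,\sigma\,H(\delta)\,e^{c\sigma^2N(\delta)},\qquad\text{where}\quad H(\delta):=\sum_{n\le N(\delta)/3}\|P_ne_0\|\ \ge\ \tfrac12\|e_0\| .
$$

*Proof.* Write $N=N(\delta)$, $H=H(\delta)$ and $m=\lfloor N/3\rfloor$. Since $e_0=\sum_nP_ne_0\ne0$ and $N(\delta)\to\infty$, we can choose $\delta_0$, independently of $\sigma$, so that for $\delta\le\delta_0$
$$
m\ge N/4>0,\qquad H\ge\tfrac12\|e_0\|,\qquad q^22^m\|e_0\|\ge16\tau . \tag{4.5}
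$$

*Step 1: windows of octaves.* Choose unit vectors $v_n\in\operatorname{Range}(P_n)$ with $\langle e_0,v_n\rangle=\|P_ne_0\|$. They are orthonormal. Put
$$
K=\frac{18}{(1-\bar p)q^2},\qquad C_3=\big(4B(K+2)\big)^2,\qquad M=\lceil C_3/\sigma^2\rceil,\qquad J=\lfloor m/M\rfloor .
$$
Let $W_0=\{1,\dots,m\}$, and let $W_j=\{m+(j-1)M+1,\dots,m+jM\}$ for $1\le j\le J$. All these indices are at most $2m$. For $0\le j\le J$ define
$$
z_j=\sum_{n\in W_j}v_n,\qquad b_j=\beta_{m+jM},\qquad H_j=2^jH,\qquad \theta_j=\frac{b_jH_j}{8}.
$$
Summing geometric series in (2.4), we get
$$
|\langle x,z_j\rangle|\le\frac{4\|Ax\|}{b_j}\quad(x\in X),\qquad \|Az_{j+1}\|\le b_j\quad(j<J). \tag{4.6}
$$
Also $b_j\ge\beta_{2m}\ge2^{N-2m}\beta_N\ge2^m\delta$, so (4.5) implies
$$
q^2\theta_j\ge\tau\delta . \tag{4.7}
$$
Fix an index $n_*>2m$. The directions of the defects will be the unit vectors
$$
u_j=z_{j+1}/\sqrt M\quad(0\le j<J),\qquad u_J=v_{n_*}.
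$$
Note that $P_nu_j=0$ for $n\in W_j$.

*Step 2: one phase.* We build a run (4.1) in phases $j=0,\dots,J$. Phase $j$ starts from an index $k_j$ satisfying
$$
\langle e_{k_j},z_j\rangle\ge H_j . \tag{4.8}
$$
For $j=0$ this holds with $k_0=0$.

Assume (4.8). By (4.6) and (4.7), $r_{k_j}\ge2\theta_j>\tau\delta$, so the run has not stopped. For $k>k_j$ choose
$$
\xi_k=t_ku_j,\qquad t_k=\min\Big\{\sigma D_k,\ \frac{\sigma H_j}{4B}-\sum_{k_j<l<k}t_l\Big\}\ge0 .
$$
Let $k'>k_j$ be the first index with $r_{k'}\le\theta_j$. By (2.3) and (4.7), $r_{k'}>q\theta_j\ge\tau\delta$, so the run makes a further step. We end the phase with that step, setting $k_{j+1}=k'+1$. Then
$$
r_{k_{j+1}}>q^2\theta_j . \tag{4.9}
$$
By (4.6), $\langle e_{k'},z_j\rangle\le H_j/2$. Together with (4.8) and (4.3), this gives
$$
\frac{H_j}{2}\le\sum_{k_j<k\le k'}\langle s_k,z_j\rangle\le2B\sum_{k_j<k\le k_{j+1}}D_k .
$$
The numbers $\sigma D_k$ of the phase thus sum to at least $\sigma H_j/(4B)$. By the choice of $t_k$,
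$$
\sum_{k_j<k\le k_{j+1}}t_k=\frac{\sigma H_j}{4B}. \tag{4.10}
$$
Using (4.10) for the phases $0,\dots,j$, and $\|e_0\|\le2H$, we obtain
$$
\|e_0\|+\sum_{l\le k_{j+1}}\|\xi_l\|\le3H_j . \tag{4.11}
$$

*Step 3: passage to the next phase.* Let $j<J$. From (4.2), (4.9) and (4.11),
$$
\sum_{l\le k_{j+1}}\lambda_lr_l\le\frac{9H_j^2}{4(1-\bar p)q^2\theta_j}=\frac{KH_j}{b_j}.
$$
We take the inner product of the identity
$$
e_k=e_0+\sum_{l\le k}\xi_l-\sum_{l\le k}\lambda_lg_l \tag{4.12}
$$
with $z_{j+1}$, at $k=k_{j+1}$. The term $\langle e_0,z_{j+1}\rangle$ is nonnegative. The defects of earlier phases are orthogonal to $z_{j+1}$. By (4.6), $|\langle g_l,z_{j+1}\rangle|\le r_lb_j$. Hence
$$
\langle e_{k_{j+1}},z_{j+1}\rangle\ge\frac{\sigma\sqrt M}{4B}H_j-KH_j\ge2H_j .
$$
This is (4.8) for $j+1$. By induction, all phases can be carried out.

*Step 4: the final error.* After phase $J$ we take $\xi_k=0$ until the run stops. Take the inner product of (4.12) with $v_{n_*}$, at $k=k^*$. Using (4.10), (4.11), (4.2) and $r_{k^*}\ge\delta$, we find
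$$
E_\Phi(\sigma,\delta)\ge\langle e_{k^*},v_{n_*}\rangle\ge\frac{\sigma H_J}{4B}-\beta_{n_*}\frac{9H_J^2}{4(1-\bar p)\delta}.
$$
The index $n_*>2m$ was arbitrary and $\beta_n\to0$. Therefore $E_\Phi(\sigma,\delta)\ge\sigma2^JH/(4B)$.

Finally, $M\le2C_3/\sigma^2$ and $m\ge N/4$ give $J\ge\sigma^2N/(8C_3)-1$. The theorem follows with $c=\min\{1/(8B),\ (\ln2)/(8C_3)\}$. ∎

### 4.3 The thresholds

From now on $\sigma=\sigma(\delta)\in(0,1)$ is an arbitrary function, $\Phi$ satisfies (2.3), and all limits refer to $\delta\to0$.

**Theorem 4.3.** *For every operator satisfying* (A2)*, the following are equivalent.*

1. $\sigma(\delta)^2N(\delta)=O(1)$.
2. $E(\sigma(\delta),\delta)\to0$ *for every $y\in\operatorname{Range}(A)$.*
3. $E_\Phi(\sigma(\delta),\delta)=O(1)$ *for every $y\in\operatorname{Range}(A)$.*

*If they fail, then $\limsup E_\Phi(\sigma(\delta),\delta)=\infty$ for all initial errors $e_0$ in a dense $G_\delta$ subset of $\operatorname{Ker}(A)^\perp$.*

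*Proof.* Item 1 implies item 2 by Theorem 3.3. Item 2 implies item 3 because $E_\Phi\le E$.

Suppose item 1 fails, and choose $\delta_i\to0$ with $\sigma(\delta_i)^2N(\delta_i)\to\infty$. On $\operatorname{Ker}(A)^\perp$ consider the continuous seminorms
$$
\pi_i(e)=\sigma(\delta_i)\sum_{n\le N(\delta_i)/3}\|P_ne\| .
$$
The supremum of $\pi_i$ on the unit ball is $\sigma(\delta_i)\sqrt{\lfloor N(\delta_i)/3\rfloor}$, which tends to infinity. By the Banach–Steinhaus theorem, $\limsup_i\pi_i(e)=\infty$ for all $e$ in a dense $G_\delta$ set. For such an $e$, take $y=A(x_0-e)$, so that $e_0=e\neq0$. Theorem 4.2 gives $E_\Phi(\sigma(\delta_i),\delta_i)\ge c\,\pi_i(e)$ for all large $i$. Thus item 3 fails, and the last assertion is proved too. ∎

**Corollary 4.4.** *There are $\kappa_1,\kappa_2>0$, depending only on $p,q,\tau$, such that the following hold whenever $x^\dagger\ne x_0$.*

1. *If (1.2) holds and $\sigma(\delta)^2N(\delta)\le\kappa_1\ln N(\delta)$ for small $\delta$, then $E\to0$.*
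2. *If $\sigma(\delta)^2N(\delta)\ge\kappa_2\ln N(\delta)$ for small $\delta$, then $E_\Phi\to\infty$, whatever the smoothness of $x^\dagger$.*
3. *If (1.2) holds, then each of the statements $E=O(\delta^\alpha)$ and $E_\Phi=O(\delta^\alpha)$ is equivalent to $\sigma(\delta)=O(\delta^\alpha)$.*

*Proof.* Write $N=N(\delta)$, and take $\kappa_1=1/(8C_1)$ and $\kappa_2=1/c$.

In item 1, $\sigma\le\sqrt{\kappa_1\ln N/N}\to0$, and Theorem 3.3 gives $E\le C(\sigma+\delta^\alpha)N^{1/4}$. This tends to $0$, since $N=O(|\ln\delta|)$.

In item 2, $\sigma\ge N^{-1/2}$ for small $\delta$, and Theorem 4.2 gives $E_\Phi\ge\frac c2\|e_0\|N^{1/2}$.

In item 3, necessity follows from $E\ge E_\Phi\ge\frac c2\|e_0\|\sigma$. Conversely, $\sigma=O(\delta^\alpha)$ implies $\sigma^2N\to0$, and Theorem 3.3 gives $E=O(\delta^\alpha)$. ∎

## 5 Applications

We write $L=\ln(1/\delta)$. The symbol $\asymp$ denotes equality up to constant factors as $\delta\to0$.

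### 5.1 Image deblurring problem

Let $A$ be convolution with a Gaussian of standard deviation $s$. On $L^2(\mathbb R^2)$ it is unitarily equivalent to multiplication by $e^{-s^2|\omega|^2/2}$. Every octave in $(0,1]$ is then occupied, and $N(\delta)\asymp L$.

On the torus $(\mathbb R/2\pi\mathbb Z)^d$ the singular values are $e^{-s^2|\omega|^2/2}$ with $\omega\in\mathbb Z^d$. Since $|\omega|^2$ is an integer, each octave contains a bounded number of distinct singular values. So $N(\delta)$ is comparable to the number of integers up to $2L/s^2$ that are sums of $d$ squares. For $d=2$, Landau's theorem [11] states that the number of such integers up to $t$ is asymptotic to a positive multiple of $t/\sqrt{\ln t}$. Theorem 4.3 gives the following conditions.

| Domain | $N(\delta)\asymp$ | Regularization holds if and only if |
|---|---|---|
| plane | $L$ | $\sigma=O(L^{-1/2})$ |
| two-dimensional torus | $L/\sqrt{\ln L}$ | $\sigma=O\big(L^{-1/2}(\ln L)^{1/4}\big)$ |
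| circle | $\sqrt L$ | $\sigma=O(L^{-1/4})$ |

### 5.2 Inverse potential problem

Let $\mathbb D$ be the unit disc. Let $A:L^2(\mathbb D)\to L^2(\partial\mathbb D)$ map $x$ to the normal derivative of the solution $u\in H^1_0(\mathbb D)$ of $-\Delta u=x$. By Green's formula, $-A^*$ is harmonic extension. The distinct singular values are therefore $(2n+2)^{-1/2}$, $n\ge0$, and $N(\delta)=\log_2(1/\delta)+O(1)$.

The inexact method is thus a regularization method if and only if $\sigma=O(L^{-1/2})$. Under (1.2), with $x^\dagger\ne x_0$, the critical tolerance has order $\sqrt{\ln L/L}$. These are the same orders as for Gaussian deblurring in the plane, although the present problem is only mildly ill-posed.

### 5.3 Remarks

The condition $\Phi(r,\delta)\ge qr$ cannot be dropped from Theorem 4.2. If a run reaches the level $\tau\delta$ in a single step, Lemmas 2.1 and 3.2 give convergence for any $\sigma(\delta)\to0$. The lower bounds for $E$ hold because the range in (2.1) also admits runs satisfying (2.3).

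It matters that the defect is compared with the step. Suppose it is compared instead with the right-hand side of (1.1), through the test $\|\xi_k\|\le\eta\lambda_k\|g_{k-1}\|$. Take $y^\delta=y$ with $r_0>\tau\delta$, and let $x_1=x^\dagger+\delta v_n/\|Av_n\|$ for a unit vector $v_n\in\operatorname{Range}(P_n)$. Then
$$
r_1=\delta,\qquad \|g_1\|\le\beta_n\delta,\qquad \|e_1\|\ge\delta/\beta_n .
$$
Once $\beta_n\delta<\eta\|g_0\|$, the point $x_1$ passes this test for all large $\lambda_1$. With this test, the worst-case error of the range-relaxed method is infinite for every $\eta>0$.

## 6 Conclusions

The level of each projection in the rrNIT method can be relaxed by a fixed amount, as shown in [2], but the orthogonality of the projection cannot. For every ill-posed operator, the tolerance must be $O(N(\delta)^{-1/2})$ if all solutions are to be recovered in the worst case, and this suffices. Hölder smoothness gains a factor of order $\sqrt{\ln N(\delta)}$, and no further smoothness gains more. Prescribing the residuals by a rule satisfying (2.3) leaves these orders unchanged.

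These results describe what the acceptance test (2.1) guarantees, and a particular linear solver may behave better than the worst case. We have not treated tolerances that vary within a run, and the constants $\kappa_1,\kappa_2$ of Corollary 4.4 are not claimed to be sharp.
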